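\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ga}{\mathbb G_a}
\newcommand{\Gm}{\mathbb G_m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\diff}{\mathrm d}

\title{A Single Image Determines a Nondegenerate Kirchhoff Guide Wire\\ and Its Point Contact Forces up to Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An X-ray image shows a guide wire as a plane curve, with neither depth nor arclength. We prove that elastic equilibrium supplies both. Consider a uniform, isotropic, naturally straight and weightless Kirchhoff rod under unknown end loads. Any arc of its perspective image determines the rod up to scaling about the source, unless the arc is straight or the rod is a circle. If the curvature is not constant, the arc also determines the loads, up to this scaling and the bending stiffness. All these exceptions are necessary.

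For a wire with known insertion point and finitely many unknown wall contacts, one image then determines the number of contacts, their positions in space and their forces relative to the stiffness. Here the image must be a simple regular arc, no free span may be exceptional and no contact force tangential. On compact sets of such wires we prove Lipschitz stability with respect to a subsampled distance transform. The estimate persists for Cosserat rods with small known shear and stretch compliances and small unknown weight. For arbitrary weight and compliances it holds locally at almost every wire whose image is a simple regular arc. The main tool is Ax's theorem on analytic subgroups of algebraic groups.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an endovascular intervention the physician steers a thin elastic wire through the vessels and watches it on an X-ray screen. The force between wire and vessel wall can injure the patient, and it is not displayed. Hanu, Hesser, Kanschat, Moviglia, Schillings and Stallkamp \cite{Source} propose to infer such mechanical quantities from the image. They fit a Cosserat rod to the distance transform of one picture by ensemble Kalman inversion (EKI) with subsampling. Their experiment has two unknowns, the density and Young's modulus. Their long-term aim is to estimate the stress and the friction at the wall.

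No algorithm can reach this aim unless the image contains the information, and it is not evident that it does. The source and the image span a cone, and infinitely many curves on this cone produce the same picture. An unmarked wire does not show its arclength, and the loads that bend it are unknown. We prove that, apart from explicit degenerate cases, the cone carries only one weightless Kirchhoff equilibrium up to scale.

\subsection{Literature overview}

Three-dimensional reconstruction of wires and catheters usually relies on a second view \cite{Zhang}. With one view, depth is supplied by markers, by a constant curvature assumption or by a preoperative vessel model; see the account in \cite{Mangan}. Trivisonne \cite{Trivisonne} combines single-view images with a mechanical simulation. Chen, Shan, Bretl and Pham \cite{Chen} estimate forces on a rod from its observed shape, and Bretl and McCarthy \cite{Bretl} describe the manifold of rod equilibria. The idea of using mechanics to resolve depth or to sense force is therefore established. We are not aware of a uniqueness theorem for a single unmarked projection.

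The closest theory is shape-from-template for curves, due to Gallardo, Pizarro, Bartoli and Collins \cite{Flatland,Curves}. There the curve is inextensible and its arclength is known in the image, and the reconstruction is still ambiguous in general. We assume equilibrium and do not assume that arclength is known.

Subsampling for EKI was analysed for linear problems in \cite{HLS}. The nonlinear analyses in \cite{Weissmann,Source} assume a strongly convex regularised potential. They do not address whether an image identifies the parameters.

Our tools are classical. The integration of the rod equations in cylindrical coordinates is described by Langer and Singer \cite{LangerSinger}, and the form \eqref{eq:rod} of these equations appears in \cite{Barros}. For the linearisation on an extended Jacobian see \cite{Chern}. The algebraic groups that we need are described in \cite{Waldschmidt}, with its appendix by Serre; see also \cite{Bertolin}. The transcendence results are due to Ax \cite{Ax71,Ax72} and Ostrowski \cite{Ostrowski}.

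\subsection{Contributions and outline}

All wires are static, uniform, isotropic and naturally straight, and the imaging geometry is known. Forces are measured relative to the bending stiffness. Our results are as follows.
\begin{itemize}
\item A non-straight arc of one perspective image determines a non-circular weightless Kirchhoff rod up to scale. It also determines the load, up to the same scale, if the curvature is not constant (Theorem~\ref{thm:cone}). For parallel rays, an arc that is neither straight nor circular determines the rod up to translation and reflection in depth (Theorem~\ref{thm:parallel}).
\item Given the insertion point, one image determines a weightless Kirchhoff wire together with all its point contacts and contact forces, under the nondegeneracy Assumption~\ref{ass:adm} (Theorem~\ref{thm:contact}). No vessel geometry or friction law is needed.
\item Near compact sets of such wires, the inverse problem is Lipschitz stable for the distance transform misfit, even after subsampling to a fixed number of pixels (Theorem~\ref{thm:stable}). This includes Cosserat wires with small known compliances and small unknown weight.
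\item Without smallness of weight and compliances, local uniqueness and Lipschitz stability hold for almost every wire whose image is a simple regular arc (Theorem~\ref{thm:generic}).
\end{itemize}
Section~\ref{sec:problem} states the model. Section~\ref{sec:rod} treats one free span. Section~\ref{sec:contact} treats contacts, stability and subsampling, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

The products $x\cdot y$ and $x\times y$ are extended bilinearly to $\CC^3$, and $x$ is \emph{null} if $x\cdot x=0$. A prime denotes $\diff/\diff s$. We write $\Ga=(\CC,+)$ and $\Gm=\CC^*$, and $\wp,\zeta,\sigma$ are the Weierstrass functions. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $\diff_{\rm W}$ is the $1$-Wasserstein distance.

\section{Parameter estimation problem}\label{sec:problem}

\subsection{Wire model as forward model}

We use the static, linearly elastic version of the Cosserat model, for a circular cross-section with bending stiffness $B$. Let $\gamma(s)$ be the centreline and $d(s)$ the unit normal of the cross-section. Let $Bm(s)$ and $Bn(s)$ be the internal moment and force. Away from contacts,
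\begin{equation}\label{eq:model}
\gamma'=d+\varepsilon_1 n+\varepsilon_2(n\cdot d)d,\qquad d'=m\times d,\qquad m'=n\times\gamma',\qquad n'=-g .
\end{equation}
The constant vector $Bg$ is the weight per unit length. The compliances $\varepsilon_1$ and $\varepsilon_1+\varepsilon_2$ are the ratios of $B$ to the shear and stretching stiffness. They depend only on the radius and on Poisson's ratio, are proportional to the squared radius, and are assumed known. The Kirchhoff model is $\varepsilon=(\varepsilon_1,\varepsilon_2)=0$. The twisting moment $m\cdot d$ is arbitrary.

The wall exerts forces $BP_j\in\R^3$ at points $0<s_1<\dots<s_N<L$, where $N\ge0$. At $s_j$ the functions $\gamma,d,m$ are continuous and $n$ jumps by $-P_j$. The contacts divide $[0,L]$ into \emph{spans}. The insertion point $\gamma(0)$ is known. The unknown is
\[
u=\bigl(d(0),m(0),n(0),g,L,(s_j,P_j)_{j=1}^N\bigr).
\]
It ranges over a connected real-analytic submanifold $\cU_N$ of a Euclidean space, of dimension $12+4N$. In particular, the loads at both ends are unknown.

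\subsection{Optimisation problem}

The source is at the origin, and the half-space $\{x_3>0\}$, which contains $\gamma(0)$, is imaged by $\pi(x)=(x_1/x_3,x_2/x_3)$. The detector is a compact rectangle $W$ with $\pi(\gamma(0))$ in its interior. A wire is \emph{in view} if it lies in the half-space and $p=\pi\circ\gamma$ is injective on $[0,L]$, has nonzero one-sided derivatives and takes values in the interior of $W$.

Following \cite{Source}, we take the distance transform of the image as the forward operator:
\[
G_\varepsilon(u)(x)=\operatorname{dist}\bigl(x,p([0,L])\bigr),\qquad x\in W .
\]
A choice of pixels is a probability measure $\nu$ on $W$. The full image corresponds to the uniform distribution $\nu_0$. For data $y$ the potential is
\[
\Phi_\nu(u)=\tfrac12\|y-G_\varepsilon(u)\|_\nu^2 .
\]

\section{Identifiability of a Kirchhoff rod}\label{sec:rod}

Let $\varepsilon=0$ and $g=0$. On a span, $n=F$ is constant and $m=F\times\gamma+M$ with $M$ constant. Hence
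\begin{equation}\label{eq:rod}
\gamma''=(F\times\gamma+M)\times\gamma',\qquad |\gamma'|=1 .
\end{equation}
Solutions are analytic and exist on $\R$. We call them \emph{rods}, with \emph{load} $(F,M)$. A rod is \emph{helical} if it is a line, a circle or a circular helix.

\subsection{Rods and algebraic groups}

If $F=0$, the rod is helical. Otherwise put $f=|F|$ and $e=F/f$, and write $m=F\times(\gamma-x_*)+be$. The line $x_*+\R e$ is the \emph{axis}. Decompose $\gamma-x_*=(w,z)\in\CC\times\R$, where $z$ is the component along $e$ and $e\times{}$ acts on $w$ as multiplication by $i$. For real $s$ put
\[
w_+=w,\qquad w_-=\bar w,\qquad q=w_+w_-,\qquad J=\operatorname{Im}(\bar ww').
\]
Equation \eqref{eq:rod} gives $z''=-fq'/2$ and shows that $c=m\cdot\gamma'=fJ+bz'$ is constant. With a further constant $\beta$ we obtain
\begin{equation}\label{eq:cyl}
w_\pm''=\pm ibw_\pm'+fz'w_\pm,\qquad z'=\beta-\frac f2q,\qquad J=\frac{c-bz'}f,\qquad \frac{w_\pm'}{w_\pm}=\frac{q'/2\pm iJ}{q}.
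\end{equation}
Since $(q'/2)^2+J^2=q|w'|^2=q(1-z'^2)$,
\begin{equation}\label{eq:cubic}
(z'')^2=Q(z'),\qquad Q(\xi)=2f(\beta-\xi)(1-\xi^2)-(c-b\xi)^2 .
\end{equation}
The squared curvature is $f^2q+b^2-c^2$. If $q$ is constant, then so are $z'$ and $|w'|$, and the rod is helical. Thus a rod is helical exactly when its curvature is constant.

\begin{lemma}\label{lem:structure}
Let $\gamma$ be a non-helical rod.
\begin{enumerate}
\item[(i)] The functions $z,w_+,w_-$ extend meromorphically to $\CC$. They have the same poles, which are simple and form a coset $s_*+\Lambda$ of a nonzero discrete subgroup. The function $z'$ is $\Lambda$-periodic, and $w_\pm(s+\omega)=\chi(\omega)^{\pm1}w_\pm(s)$ for a character $\chi:\Lambda\to\CC^*$. If $\chi^2\equiv1$, then $\gamma$ is planar.
\item[(ii)] No residue of $\gamma$ at a pole is a complex multiple of a real vector.
\item[(iii)] If $F_1,M_1\in\R^3$ and $(F_1\times\gamma+M_1)\times\gamma'=0$ on an interval, then $F_1=M_1=0$. In particular $\gamma$ determines its load.
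\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $Q(\pm1)\le0$, and $Q>0$ somewhere in $(-1,1)$. The leading coefficient of $Q$ is positive, so its roots satisfy $-1\le\xi_1<\xi_2\le1\le\xi_3$.

In the \emph{elliptic case} $\xi_2<\xi_3$, equation \eqref{eq:cubic} gives $z'=\frac2f\wp(s-s_*)+\text{const}$ for a lattice $\Lambda$. The linear equation in \eqref{eq:cyl} continues $w_\pm$ along every path that avoids $s_*+\Lambda$. At these points $w_\pm'/w_\pm$ has a simple pole with residue $-1$, because $q$ has a double pole and $J/q$ is bounded. So $w_\pm$ is meromorphic on $\CC$ with simple poles there. Its logarithmic derivative is elliptic, so it has exactly one zero modulo $\Lambda$. With constants $c_i$ and $\theta\notin\Lambda$,
\begin{equation}\label{eq:elliptic}
z=c_1s+c_2-\frac2f\zeta(s-s_*),\qquad w_+=\exp(c_3s+c_4)\frac{\sigma(s-s_*-\theta)}{\sigma(s-s_*)},\qquad w_-=\frac q{w_+}.
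\end{equation}
If $\chi^2\equiv1$, then $w_+/w_-$ is elliptic with at most one simple pole modulo $\Lambda$. It is therefore constant, and $\gamma$ is planar.

In the \emph{homoclinic case} $\xi_2=\xi_3=1$, we get $c=b$, $\beta=1$ and $J=bq/2$. Integration gives, with $\kappa>0$ and real $s_\circ$,
\begin{equation}\label{eq:homoclinic}
z=s+c_2-\frac{2\kappa}f\tanh\kappa(s-s_\circ),\qquad w_\pm=c_\pm\frac{\exp(\pm ibs/2)}{\cosh\kappa(s-s_\circ)} .
\end{equation}
Here $\Lambda$ is generated by a purely imaginary number $\omega$, and $\chi(\omega)=-\exp(ib\omega/2)$. So $\chi^2\equiv1$ forces $b=0$, and $\gamma$ is planar.

(ii) The residue is nonzero, and it is null because $\gamma'\cdot\gamma'=1$.

(iii) Write $F_1\times\gamma+M_1=\mu\gamma'$. Differentiating and taking the scalar product with $\gamma'$ gives $\mu'=0$. If $\mu\ne0$, then $\gamma$ is an orbit of a one-parameter group of rigid motions, hence helical. So $\mu=0$. The field $F_1\times x+M_1$ then vanishes at three non-collinear points and is zero.
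\end{proof}

We use the following standard facts about connected commutative complex algebraic groups. Such a group has a maximal unipotent subgroup, which is a vector group. The quotient by it is semiabelian. Quotients of semiabelian groups are semiabelian and contain no copy of $\Ga$. A closed subgroup of $\Ga\times\Gm^r$ contains the $\Ga$-component of each of its elements, by the Jordan decomposition.

The next lemma shows that the algebraic relations satisfied by a rod survive translation along its axis. This holds even for closed rods, except circles.

\begin{lemma}\label{lem:group}
Let $\gamma$ be a rod that is not a circle, and let $e$ be the direction of its axis (for a helix or a line, of its geometric axis). There are a connected commutative algebraic group $\cA$ with maximal unipotent subgroup $\Ga$, a holomorphic homomorphism $a:\CC\to\cA$ with Zariski dense image, and a rational map $\Gamma$ from $\cA$ to $\CC^3$ such that
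\begin{equation}\label{eq:group}
\gamma(s)=\Gamma(a(s)),\qquad \Gamma(x+\tau)=\Gamma(x)+\tau e\quad(\tau\in\Ga).
\end{equation}
If $\gamma$ lies in no plane through the origin, then $\det(\gamma,\gamma',e)\not\equiv0$, and no nonzero homogeneous polynomial vanishes on $\gamma$.
\end{lemma}

\begin{proof}
In the elliptic case let $\eta(\omega)=\zeta(s+\omega)-\zeta(s)$. Let $\cA_0$ be the quotient of $\CC^3$ by the vectors $(\omega,\eta(\omega),\theta\eta(\omega))$, $\omega\in\Lambda$, and $(0,0,2\pi i)$. This is an algebraic group, the fibre product of the standard extensions of $\CC/\Lambda$ by $\Ga$ and by $\Gm$ \cite{Waldschmidt}. In the coordinates $(t_1,t_2,t_3)$ the functions
\[
\wp(t_1),\qquad t_2-\zeta(t_1),\qquad \exp(t_3)\,\sigma(t_1-\theta)/\sigma(t_1)
\]
are rational on $\cA_0$, and $\Ga$ is the $t_2$-axis. Put $a(s)=s\,(1,fc_1/2,c_3)$. After a translation in $\cA_0$ and a rescaling of $\Ga$, formula \eqref{eq:elliptic} has the form \eqref{eq:group}. For $\omega\in\Lambda$ the point $a(\omega)$ lies in $\Ga\times\Gm$ and has $\Ga$-component $z(s+\omega)-z(s)$. This is nonzero for some $\omega$, since otherwise $z$ would be elliptic with one simple pole modulo $\Lambda$.

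In the homoclinic case take $\cA_0=\Ga\times\Gm^2$ and $a(s)=(s,\exp(\kappa s),\exp(ibs/2))$, and use \eqref{eq:homoclinic}. A helix or line has $w=c_0\exp(i\kappa s)$ and $z=c_1s+c_2$ with $c_1\neq0$. For it take $a(s)=(c_1s,\exp(i\kappa s))\in\Ga\times\Gm$.

In each case let $\cA$ be the Zariski closure of $a(\CC)$. It contains an element of $\Ga\times\Gm^r$ with nonzero $\Ga$-component, so it contains $\Ga$. The map $\Gamma$ is regular at $a(s)$ for generic $s$, so it restricts to $\cA$.

If $\det(\gamma,\gamma',e)\equiv0$, the component of $\gamma$ orthogonal to $e$ is parallel to its own derivative. By analyticity $\gamma$ then lies in a plane through the origin. Otherwise, let a homogeneous polynomial $\Psi$ vanish on $\gamma$. By density $\Psi\circ\Gamma=0$, so $\Psi(t(\gamma(s)+\tau e))=0$ for all $s,\tau,t$. At $\tau=0$, $t=1$ this parametrisation has Jacobian $\pm\det(\gamma,\gamma',e)$. Its image therefore has an interior point, and $\Psi=0$.
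\end{proof}

We can now recover arclength, up to a constant factor, from an unparametrised image. The dimension bound in the proof is a special case of Ax's theorem \cite{Ax72}. We include the short argument, whose method is that of \cite{Ax71}.

\begin{lemma}\label{lem:ax}
Let $\gamma,\tilde\gamma$ be rods that are not circles, and let $\varphi$ be a non-constant analytic function on an interval. Suppose that two algebraically independent functions of $s$ are rational in the coordinates of $\gamma(s)$ and also rational in the coordinates of $\tilde\gamma(\varphi(s))$. Then $\varphi'$ is constant.
\end{lemma}

\begin{proof}
Shift both parameters so that $\varphi(0)=0$, and apply Lemma~\ref{lem:group} to both rods. Let $V$ be the Zariski closure of the germ $x(s)=(a(s),\tilde a(\varphi(s)))$ in $\mathcal B=\cA\times\tilde\cA$. It is irreducible and contains $0$. Its function field $\CC(V)$ embeds in the field $\mathcal M$ of meromorphic germs at $0$, where it is generated by copies of $\CC(\cA)$ and $\CC(\tilde\cA)$. These copies share two algebraically independent elements. Hence
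\begin{equation}\label{eq:dim}
\dim V\le\dim\mathcal B-2 .
\end{equation}

Let $X,\tilde X\in\operatorname{Lie}\mathcal B$ generate $a$ and $\tilde a$. Choose a basis $(\omega_i)$ of the $(\dim\mathcal B-2)$-dimensional space of invariant $1$-forms that vanish on $X$ and $\tilde X$. Restrict these forms to $V$ and regard them as K\"ahler differentials in $\Omega_{\mathcal M/\CC}$. They are closed, and the contraction $\iota$ with $\diff/\diff s$ annihilates them. The $\mathcal M$-span of $\diff\CC(V)$ has dimension $\dim V$, and $\iota$ does not vanish on it. By \eqref{eq:dim} the $\omega_i$ are linearly dependent over $\mathcal M$.

Take a shortest relation $\sum c_i\omega_i=0$, with one coefficient equal to $1$. The Lie derivative $\diff\iota+\iota\diff$ annihilates each $\omega_i$, so $\sum c_i'\omega_i=0$. This relation is shorter, so all $c_i$ are constant. Thus a nonzero invariant form $\omega$ on $\mathcal B$ restricts to zero on $V$.

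The subgroup $\mathcal H$ generated by $V$ is algebraic, and it is the image of some power $V^r$ under an alternating sum. The pullback of $\omega$ under this map is zero, so $\omega$ vanishes on $\operatorname{Lie}\mathcal H$. This Lie algebra contains $X+\varphi'(s)\tilde X$ for all small $s$. If $\varphi'$ were not constant, it would contain $X$ and $\tilde X$. By density $\mathcal H=\mathcal B$, which contradicts $\omega\ne0$.
\end{proof}

\subsection{Uniqueness analysis for a point source}

Two rods \emph{share an image arc} if $\pi\circ\gamma=\pi\circ\tilde\gamma\circ\varphi$ on an interval, for a non-constant analytic $\varphi$. The images are analytic curves, so this holds as soon as they contain a common arc as sets. Equivalently,
\begin{equation}\label{eq:share}
\tilde\gamma(\varphi(s))=\lambda(s)\gamma(s),\qquad\lambda(s)>0 .
\end{equation}

\begin{theorem}\label{thm:cone}
Let two rods, with arbitrary loads, share an image arc that is not straight. Then either both are circles, or $\lambda$ in \eqref{eq:share} is constant and $\varphi'=\pm\lambda$. In the second case the rods differ by a scaling about the source. If in addition $\gamma$ is not helical and $\varphi'>0$, then
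\[
\tilde F=\lambda^{-2}F,\qquad\tilde M=\lambda^{-1}M .
\]
\end{theorem}

\begin{proof}
Neither rod lies in a plane through the origin. If one is a circle, both lie on a quadric cone, and the other is a circle by Lemma~\ref{lem:group}. Suppose that neither is a circle. By Lemma~\ref{lem:group} the two coordinates of $\pi\circ\gamma$ are algebraically independent. By Lemma~\ref{lem:ax} we may assume $\varphi(s)=ks$.

Let $\mathcal H\subset\cA\times\tilde\cA$ be the Zariski closure of the subgroup $\{(a(s),\tilde a(ks)):s\in\CC\}$. It projects onto both factors, and $\Gamma\times\tilde\Gamma=0$ on $\mathcal H$ by \eqref{eq:share}. Let $U\subset\Ga\times\Ga$ be its maximal unipotent subgroup, and let $U_1\subset\Ga$ be the first projection of $U$. The group $\cA/U_1$ is a quotient of $\mathcal H/U$, so it is semiabelian. Hence $U_1=\Ga$. So there is $\alpha\in\CC$ with $(\tau,\alpha\tau)\in\mathcal H$ for all $\tau$. By \eqref{eq:group},
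\[
\bigl(\gamma(s)+\tau e\bigr)\times\bigl(\lambda(s)\gamma(s)+\alpha\tau\tilde e\bigr)=0\qquad(\tau\in\CC).
\]
The coefficient of $\tau^2$ gives $\alpha\tilde e=\lambda_0e$ for a constant $\lambda_0$. The coefficient of $\tau$ then gives
\[
(\lambda_0-\lambda(s))\,\gamma(s)\times e=0 .
\]
So $\lambda\equiv\lambda_0$, and comparing speeds gives $|k|=\lambda$. Finally, the rod $s\mapsto\lambda\gamma(s/\lambda)$ has the load $(\lambda^{-2}F,\lambda^{-1}M)$. If it is not helical, this load is unique by Lemma~\ref{lem:structure}(iii).
\end{proof}

\begin{remark}
No exception can be removed. All rods in a plane through the source have straight images. The inversion $x\mapsto x/|x|^2$ maps a circle to a circle with the same image, and in general the two do not differ by a scaling. A helical rod is tangent to a nonzero field $F_1\times x+M_1$, which can be added to the load without changing the rod.
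\end{remark}

\subsection{Uniqueness analysis for parallel rays}

The rigidity does not depend on perspective. In this subsection $\pi$ is the orthogonal projection along a unit vector $v$.

\begin{theorem}\label{thm:parallel}
Let two rods share an image arc that is neither straight nor circular. Then they differ by a translation along $v$ or by a reflection in a plane orthogonal to $v$.
\end{theorem}

\begin{proof}
Suppose first that both rods are circles. The common ellipse fixes their radius, their inclination and the direction of their diameter orthogonal to $v$, and the claim follows. So let $\gamma$ not be a circle.

\emph{Step 1: $\varphi'$ is a constant $k$.} If the image is not algebraic, then $\tilde\gamma$ is not a circle and Lemma~\ref{lem:ax} applies. Suppose that a nonzero polynomial vanishes on $\pi\gamma$. By \eqref{eq:group} it vanishes at all points $\pi\gamma(s)+\tau\pi e$. Since the image is not straight, $e=\pm v$. So the image is the curve $w$, the rod is not helical, and $J\not\equiv0$. The homoclinic case is impossible, because $w$ would be a spiral meeting every line through its centre infinitely often.

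Let $C$ be the smooth projective model of the image. Its function field $\CC(w_+,w_-)$ contains $q$ and
\[
\frac1{w_+}\frac{\diff w_+}{\diff q}=\frac1{2q}+\frac{iJ}{qq'} .
\]
Since $J$ is a nonzero polynomial in $q$, it contains $q'$. Thus $C$ covers the elliptic curve with function field $\CC(q,q')$, and $\diff s=\diff q/q'$ is a nonzero holomorphic differential on $C$. There is a non-constant holomorphic map $\CC\to C$, so $C$ has genus one. In particular $\tilde\gamma$ is not a circle. The same argument for $\tilde\gamma$ shows that $\diff\varphi$ is a holomorphic differential on $C$. Hence $\diff\varphi=k\,\diff s$.

\emph{Step 2: $k^2=1$.} From now on a tilde refers to the curve $\tilde\gamma\circ\varphi$. Let $T$ and $\tilde T$ be the two velocities, and put $\ell=v\cdot T$ and $\tilde\ell=v\cdot\tilde T$. Then $\tilde T-T$ is parallel to $v$, and
\begin{equation}\label{eq:depth}
\tilde\ell^{\,2}-\ell^2=k^2-1 .
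\end{equation}
By Lemma~\ref{lem:structure}(ii), a rod has the same complex poles as its image. So either both rods are helices, or both are non-helical with the same pole set $s_*+\Lambda$.

For helices, $\tilde\ell+\ell$ and $\tilde\ell-\ell$ are real finite trigonometric sums. If their product were a nonzero constant, comparison of the highest frequencies would make both constant. Then $\ell$ would be constant and the image circular. So $k^2=1$.

For non-helical rods, let $\cV$, $\tilde\cV$ and $\cV_0$ be the complex spans of the components of $T$, $\tilde T$ and $\pi T$. Then $\cV_0\subset\cV\cap\tilde\cV$ and $\dim\cV_0=2$. The group $\Lambda$ acts on $\cV$ by translation, with eigenfunctions $z',w_+',w_-'$ and characters $1,\chi,\chi^{-1}$. If $\chi^2\equiv1$, the rod is planar and $\cV=\cV_0$. Otherwise the characters are distinct and $\dim\cV=3$. The same holds for $\tilde\cV$. There are three cases.

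(a) \emph{Both rods are planar.} Projection along $v$ maps the direction plane of the first rod linearly onto that of the second. It multiplies lengths by $|k|$ on an arc of directions, hence on all directions. It fixes a nonzero vector in the intersection of the two planes, so $k^2=1$.

(b) \emph{The space $\cV_0$ is invariant, and one rod, say $\gamma$, is not planar.} Then $\cV_0$ is spanned by two of $z',w_+',w_-'$. Since $v$ is real, these are $w_+'$ and $w_-'$, and $v=\pm e$. The character $\chi$ occurs in $\tilde\cV$, so the second rod is not planar either, and $v=\pm\tilde e$. The pole sets agree, so \eqref{eq:elliptic} or \eqref{eq:homoclinic} gives $\tilde\ell=\alpha\ell+\alpha_0$ with constants $\alpha,\alpha_0$. Since $\ell$ is not constant, \eqref{eq:depth} forces $\alpha^2=1$, $\alpha_0=0$ and $k^2=1$.

(c) \emph{The space $\cV_0$ is not invariant.} Its translates then span both $\cV$ and $\tilde\cV$. These spaces are equal, three-dimensional and have the same eigenlines. So $\tilde z'=\alpha z'$, and $\tilde w_+',\tilde w_-'$ are multiples of $w_+',w_-'$ in some order, say $\tilde w_+'\tilde w_-'=\alpha_0w_+'w_-'$. From $k^2=\alpha^2z'^2+\alpha_0(1-z'^2)$ we get $\alpha^2=\alpha_0=k^2$. The linear map $A$ defined by $\tilde T=AT$ therefore satisfies $Ax\cdot Ax=k^2\,x\cdot x$ on $\CC^3$. The range of $A-\mathrm{Id}$ lies in $\CC v$, so $A$ fixes a two-dimensional subspace pointwise. This subspace contains a non-null vector, so $k^2=1$.

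Now \eqref{eq:depth} and analyticity give $\tilde\ell\equiv\ell$ or $\tilde\ell\equiv-\ell$, which is the claim.
\end{proof}

\section{Contact forces and subsampling}\label{sec:contact}

We return to the point source and to the full wire of Section~\ref{sec:problem}.

\begin{assumption}\label{ass:adm}
The parameter $u\in\cU_N$ has $g=0$, and its wire for $\varepsilon=0$ satisfies:
\begin{enumerate}
\item it is in view;
\item every span has non-constant curvature and an image that is not straight;
\item $P_j\times\gamma'(s_j)\ne0$ for all $j$.
\end{enumerate}
\end{assumption}

We call such $u$ \emph{admissible}. The third condition says that each contact force has a normal component. Admissible parameters exist for every $N$: take a short piece of a non-helical rod in general position and add $N$ small transversal forces.

\begin{theorem}\label{thm:contact}
Let $\varepsilon=0$ and let $u\in\cU_N$ be admissible. Let $\tilde u\in\cU_{\tilde N}$ describe any weightless wire in view with nonzero contact forces. If the two wires have the same image, then $\tilde N=N$ and $\tilde u=u$.
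\end{theorem}

\begin{proof}
The map $\varphi=\tilde p^{-1}\circ p$ is a homeomorphism from $[0,L]$ to $[0,\tilde L]$ with $\varphi(0)=0$. Equation \eqref{eq:share} holds with $\lambda$ continuous and $\lambda(0)=1$. Remove the finitely many $s$ that correspond to a contact of either wire. On each remaining interval $\varphi$ is analytic, and Theorem~\ref{thm:cone} shows that $\lambda$ is constant and $\varphi'=\lambda$. Hence $\lambda\equiv1$, $\varphi(s)=s$ and $\tilde\gamma=\gamma$. The loads agree on each of these intervals. The jumps of $n$ then give the contact points and forces.
\end{proof}

\begin{remark}
If the wire slides lengthwise at $s_j$ under Coulomb friction, the friction coefficient is $|P_j\cdot\gamma'(s_j)|/|P_j\times\gamma'(s_j)|$. By Theorem~\ref{thm:contact} the image determines it, even when $B$ is unknown.

Some restriction on the contact set is necessary. Every smooth unit speed curve is an equilibrium under a suitable distributed load, with $m=\gamma'\times\gamma''$ and $n=-\gamma'''$. So the image alone does not determine the depth along an interval of contact. Theorem~\ref{thm:cone} still applies to each free span of such a wire.
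\end{remark}

\subsection{The linearised problem}

Fix a rod $\gamma$. A \emph{variation} is a solution of the linearisation of \eqref{eq:model} with $\varepsilon=0$, at $g=0$:
\begin{equation}\label{eq:lin}
\delta\gamma''=\delta m\times\gamma'+m\times\delta\gamma',\qquad
\delta m'=\delta n\times\gamma'+F\times\delta\gamma',\qquad
\delta n'=-\delta g,\qquad \gamma'\cdot\delta\gamma'=0,
\end{equation}
where $\delta g$ is constant. The kernel of $\mathrm D\pi(\gamma)$ is spanned by $\gamma$. So the image does not move to first order if $\det(\gamma,\gamma',\delta\gamma)=0$. We call a variation \emph{invisible} if this holds on an interval, and hence on $\R$. Scaling about the source and shifting $s$ give the invisible variations
\begin{equation}\label{eq:trivial}
\delta\gamma=\lambda\gamma+(\mu_0-\lambda s)\gamma',\qquad \delta m=-\lambda m+(\mu_0-\lambda s)m',\qquad\delta n=-2\lambda F,\qquad\delta g=0,
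\end{equation}
with constants $\lambda$ and $\mu_0$.

\begin{proposition}\label{prop:lin}
Let $\gamma$ be a non-helical rod that lies in no plane through the origin. Then every invisible variation has the form \eqref{eq:trivial}.
\end{proposition}

\begin{proof}
\emph{Step 1: the form of a variation with $\delta g=0$.} Such a variation is the derivative at $t=0$ of an analytic family of rods $\gamma_t$. Choose rigid motions $S_t$, analytic in $t$ with $S_0=\mathrm{Id}$, such that $S_t^{-1}\gamma_t$ has the same oriented axis as $\gamma$. Work on an interval where $q>0$ and $q'\ne0$. Parametrise the rods $S_t^{-1}\gamma_t$ by $q$, and write $w=\sqrt q\exp(i\vartheta)$. Then
\[
\frac{\diff\vartheta}{\diff q}=\frac J{qq'},\qquad\frac{\diff z}{\diff q}=\frac{z'}{q'} .
\]
By \eqref{eq:cyl} and \eqref{eq:cubic}, the quantities $J$, $z'$ and $q'^2$ are polynomials in $q$ with coefficients analytic in $t$. Let $\dot\vartheta$ and $\dot z$ be the $t$-derivatives at $t=0$ for fixed $q$. Their $s$-derivatives lie in $\CC(q,q')$. Up to a multiple of $\gamma'$, the field $\delta\gamma$ equals
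\[
Y=\Omega\times\gamma+v_0+\dot\vartheta\,R+\dot z\,e,\qquad R=e\times(\gamma-x_*),
\]
with constant real vectors $\Omega$ and $v_0$.

\emph{Step 2: a derivation along the axis.} The field $\cK=\CC(w_+,w_-,w_+',w_-')$ is closed under $\diff/\diff s$. The functions $z,\dot\vartheta,\dot z$ have derivatives in $\cK$. As rational functions on $\cA$, the elements of $\cK$ are invariant under $\Ga$, whereas $z$ is mapped to $z+\tau$. So $z$ is transcendental over $\cK$.

Ostrowski's theorem \cite{Ostrowski} states that meromorphic germs with derivatives in $\cK$ are algebraically independent over $\cK$, unless a nontrivial $\CC$-linear combination of them lies in $\cK$. Extend $z$ to a basis of the $\CC$-span of $z,\dot\vartheta,\dot z$ modulo $\cK$, and take the partial derivative with respect to $z$. This gives a derivation $D$ of $\cK(z,\dot\vartheta,\dot z)$ with
\[
D|_\cK=0,\qquad Dz=1,\qquad D\dot\vartheta=\alpha_1\in\CC,\qquad D\dot z=\alpha_2\in\CC .
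\]
Then $D\gamma=e$ and $D\gamma'=DR=0$. Hence $DY=\Omega\times e+\alpha_1R+\alpha_2e$ and $D^2Y=0$.

\emph{Step 3: invisible variations with $\delta g=0$.} Write $Y=\lambda\gamma+\mu\gamma'$ with $\lambda,\mu\in\cK(z,\dot\vartheta,\dot z)$. Applying $D$ twice gives
\[
0=(D^2\lambda)\gamma+2(D\lambda)e+(D^2\mu)\gamma' .
\]
By Lemma~\ref{lem:group} the three vectors are independent, so $D\lambda=0$. Applying $D$ once now gives $DY=\lambda e+(D\mu)\gamma'$. Let $c_\pm$ be the $w_\pm$-components of $\Omega\times e$, so that $c_-=\bar c_+$. In components,
\begin{equation}\label{eq:comp}
c_\pm\pm i\alpha_1w_\pm=(D\mu)\,w_\pm',\qquad\lambda=\alpha_2-(D\mu)\,z' .
\end{equation}
So $D\mu$ is meromorphic on $\CC$. As $s\to s_*$, the first two equations give $(D\mu)/(s-s_*)\to\mp i\alpha_1$ for both signs. Hence $\alpha_1=0$.

Suppose that $c_+\ne0$. Then $w_+'/w_-'$ is constant, so $w$ moves on a line and $\gamma$ is planar. Its plane misses the origin, so $\gamma\times\gamma'$ has no real zero. The identity $\delta\gamma\times\gamma'=\lambda\,\gamma\times\gamma'$ shows that $\lambda$ has no real pole. On the other hand, $q=|w|^2$ attains its maximum on $\R$. There $w$ is an endpoint of the segment that it traces, so $w'=0$ and $|z'|=1$. By \eqref{eq:comp}, $\lambda=\alpha_2-c_+z'/w_+'$ has a pole at this point, a contradiction.

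So $c_+=0$, $D\mu=0$ and $\lambda$ is constant. Write $\delta\gamma=\lambda\gamma+\mu_1(s)\gamma'$. The constraint $\gamma'\cdot\delta\gamma'=0$ gives $\mu_1'=-\lambda$. After subtracting \eqref{eq:trivial} we may assume $\delta\gamma=0$. Then $\delta m=\delta n\times\gamma+\text{const}$ and $\delta m\times\gamma'=0$. Lemma~\ref{lem:structure}(iii) gives $\delta n=\delta m=0$.

\emph{Step 4: a change of weight is visible.} Take any invisible variation. Continue it analytically along a loop that starts on the real axis and encircles exactly one pole of $\gamma$, with residue $r$. Let $(\Delta\gamma,\Delta m,\Delta n)$ be the continued solution minus the original one. Since $\delta n$ is affine in $s$, we have $\Delta n=0$. The real and imaginary parts of this difference are invisible variations with $\delta g=0$. By Step~3 they have the form \eqref{eq:trivial}, and $\lambda=0$ because $F\ne0$. Hence $\Delta m=F\times\Delta\gamma$.

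By \eqref{eq:lin}, $(\delta m-F\times\delta\gamma)'=\delta n\times\gamma'$. Integration by parts along the loop gives
\[
0=\Delta m-F\times\Delta\gamma=\oint\delta n\times\gamma'\,\diff s=\delta g\times\oint\gamma\,\diff s .
\]
So $\delta g\times r=0$. The vector $\delta g$ is real, so $\delta g=0$ by Lemma~\ref{lem:structure}(ii). Now Step~3 applies.
\end{proof}

\subsection{Stability analysis with subsampling}

For $(u,\varepsilon)\in\cU_N\times\R^2$ define a quadratic form on the tangent space of $\cU_N$ at $u$ by
\[
\mathcal Q_{u,\varepsilon}(\delta u)=\int_0^L\det(\gamma,\gamma',\delta\gamma)^2\,\diff s+(\delta L)^2 .
\]
Here $\delta\gamma(s)$ is the derivative of $\gamma(s)$ in the direction $\delta u$, taken inside each span. It does not depend on $\delta L$.

\begin{lemma}\label{lem:positive}
If $u$ is admissible, then $\mathcal Q_{u,0}$ is positive definite.
\end{lemma}

\begin{proof}
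Let $\mathcal Q_{u,0}(\delta u)=0$. Then $\delta L=0$. By Proposition~\ref{prop:lin}, $\delta g=0$ and the variation has the form \eqref{eq:trivial} on each span. Since $p'\ne0$, the vectors $\gamma$ and $\gamma'$ are independent at every point of the wire. So \eqref{eq:trivial} vanishes on a span as soon as $\delta\gamma$ vanishes at one of its endpoints. As $\delta\gamma(0)=0$, the variation vanishes on the first span. In particular $\delta d(0)=\delta m(0)=\delta n(0)=0$.

Differentiate the matching conditions at $s_j$, and use that $\gamma'$ is continuous there. The jumps of the variation are
\[
[\delta\gamma]=0,\qquad[\delta m]=\bigl(P_j\times\gamma'(s_j)\bigr)\delta s_j,\qquad[\delta n]=-\delta P_j .
\]
By the first identity and induction, the variation vanishes on every span. The other two give $\delta s_j=0$ and $\delta P_j=0$.
\end{proof}

\begin{lemma}\label{lem:local}
Let the wire of $(u,\varepsilon^\circ)$ be in view, and let $\mathcal Q_{u,\varepsilon^\circ}$ be positive definite. Then there are $C,\delta_0>0$ such that
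\begin{equation}\label{eq:lip}
\|u_1-u_2\|\le C\,\|G_\varepsilon(u_1)-G_\varepsilon(u_2)\|_\nu
\end{equation}
whenever $\|u_1-u\|$, $\|u_2-u\|$, $|\varepsilon-\varepsilon^\circ|$ and $\diff_{\rm W}(\nu,\nu_0)$ are at most $\delta_0$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $u_1^k\ne u_2^k$ tending to $u$, $\varepsilon^k\to\varepsilon^\circ$ and $\nu^k\to\nu_0$ weakly, such that
\[
\Delta_k=\frac{G_{\varepsilon^k}(u_1^k)-G_{\varepsilon^k}(u_2^k)}{\|u_1^k-u_2^k\|}\quad\text{satisfies}\quad\|\Delta_k\|_{\nu^k}\to0 .
\]
Along a subsequence, $(u_1^k-u_2^k)/\|u_1^k-u_2^k\|$ tends to a unit tangent vector $\delta u$. Let $O\subset W$ be a closed disc on which $G$ is jointly smooth in $x$ and in the parameters near $(u,\varepsilon^\circ)$. Then $\Delta_k$ converges uniformly on $O$ to the derivative $\delta G$ in the direction $\delta u$. Hence $\int_O(\delta G)^2\diff\nu_0=0$, and $\delta G=0$ on $O$.

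Fix an interior point of a span and a short interval $I$ around it. Take a small disc $O$ close to the image of this point and disjoint from the image of the wire. Since $p$ is injective, the minimum of $|x-p(s)|^2$ is attained in the interior of $I$, for all $x\in O$ and all nearby parameters. On $I$ this function has a positive second derivative. So the minimiser $s_x$ is unique and smooth, $G$ is smooth on $O$, and
\[
\delta G(x)=\frac{p(s_x)-x}{|p(s_x)-x|}\cdot\delta p(s_x).
\]
The first factor is a unit normal of the image, and $s_x$ covers an interval as $x$ ranges over $O$. Thus $\det(\gamma,\gamma',\delta\gamma)=0$ on this interval, and by analyticity on the span. This holds for every span. Since $\mathcal Q_{u,\varepsilon^\circ}$ is positive definite, all components of $\delta u$ other than $\delta L$ vanish.

Finally take a small disc $O$ just beyond the tip, in the direction $p'(L)$. There $G=|x-p(L)|$ for all nearby parameters, and $(x-p(L))\cdot p'(L)>0$. So $\delta G=0$ gives $\delta L=0$. This contradicts $\|\delta u\|=1$.
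\end{proof}

\begin{theorem}\label{thm:stable}
Let $K\subset\cU_N$ be a compact set of admissible parameters. There are $C,\delta_0>0$ with the following property. Put $K_{\delta_0}=\{u\in\cU_N:\operatorname{dist}(u,K)\le\delta_0\}$. If $|\varepsilon|\le\delta_0$ and $\diff_{\rm W}(\nu,\nu_0)\le\delta_0$, then
\[
\|u_1-u_2\|\le C\,\|G_\varepsilon(u_1)-G_\varepsilon(u_2)\|_\nu\qquad\text{for all }u_1,u_2\in K_{\delta_0}.
\]
\end{theorem}

The parameters $u_1$ and $u_2$ need not be close to each other. They may have different weights of size up to $\delta_0$.

\begin{proof}
Near $K\times\{0\}$, the map $(u,\varepsilon)\mapsto G_\varepsilon(u)$ is defined and continuous with values in $C(W)$. Suppose that the claim fails for $C=k$ and $\delta_0=1/k$, for every large $k$. Along a subsequence the offending pairs converge to $u_1,u_2\in K$ with $\|G_0(u_1)-G_0(u_2)\|_{\nu_0}=0$. The two continuous functions agree on $W$, and their zero sets are the images. Theorem~\ref{thm:contact} gives $u_1=u_2$. For large $k$ the offending pairs then contradict Lemmas~\ref{lem:positive} and~\ref{lem:local}.
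\end{proof}

The uniform measure on a regular grid whose cells have diameter at most $\delta_0$ is an allowed choice of $\nu$. So the number of pixels in the potential need not grow with the resolution of the image.

\begin{corollary}\label{cor:pixel}
In the setting of Theorem~\ref{thm:stable}, let $u^\dagger\in K_{\delta_0}$. Let $y$ be the distance transform of a segmented image within Hausdorff distance $h$ of the exact image of $u^\dagger$. Then every $\hat u\in K_{\delta_0}$ with $\Phi_\nu(\hat u)\le\Phi_\nu(u^\dagger)$ satisfies
\[
\|\hat u-u^\dagger\|\le2Ch .
\]
In particular this holds for every minimiser of $\Phi_\nu$ on $K_{\delta_0}$.
\end{corollary}

\begin{proof}
We have $|y-G_\varepsilon(u^\dagger)|\le h$ on $W$. Hence $\|G_\varepsilon(\hat u)-G_\varepsilon(u^\dagger)\|_\nu\le2h$.
\end{proof}

\begin{remark}
For admissible parameters $n(0)\ne0$. If a sensor measures the force magnitude $B|n(0)|$ at the insertion point, the estimate therefore determines $B$. For a known cross-section this gives Young's modulus and the density, which are the two unknowns in \cite{Source}, together with the physical contact forces $BP_j$.
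\end{remark}

Finally we drop the smallness conditions, at the price of a local and generic statement.

\begin{theorem}\label{thm:generic}
Let $\mathcal S\subset\cU_N\times\R^2$ be a connected real-analytic submanifold that contains a point $(u,0)$ with $u$ admissible. Then the local estimate \eqref{eq:lip} holds near almost every point of $\mathcal S$ whose wire is in view.
\end{theorem}

Examples are the whole space, the Kirchhoff slice $\varepsilon=0$, and the set where $g$ lies on a prescribed line through $0$.

\begin{proof}
Solutions of \eqref{eq:model} exist for all $s$, because $|d|=1$ and $n$ is affine. They are analytic in the initial data and the parameters. So $\det\mathcal Q_{u,\varepsilon}$, taken with respect to the induced metric on $\cU_N$, is real-analytic on $\mathcal S$. It is not identically zero by Lemma~\ref{lem:positive}, so its zero set has measure zero. Elsewhere $\mathcal Q_{u,\varepsilon}$ is positive definite, and Lemma~\ref{lem:local} applies.
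\end{proof}

\section{Conclusions}\label{sec:concl}

For a nondegenerate weightless Kirchhoff wire with point contacts, one unmarked image and the insertion point determine the shape in space and the wall forces relative to the bending stiffness. On compact sets the dependence on the subsampled distance transform is Lipschitz, also for Cosserat wires with small compliances and small weight. In this setting the information sought in \cite{Source} is present in the data.

The constants come from compactness. They may be large for short spans or weak perspective, and quantitative bounds are needed before one can draw conclusions about clinical accuracy. The results concern the inverse problem and its potential, and they do not assert that EKI finds the minimiser. Global uniqueness for large weight, for pre-curved tips and for non-uniform stiffness is not settled here.

\end{document}
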